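\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent{\itshape Proof of #1.}\hspace{0.3em}}{\hfill$\square$\par\vspace{1ex}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Elementary Proof of the LMI Conditions for Data-based Transfer Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the transfer stabilization result of Li, De Persis, Tesi and Monshizadeh. It concerns a linear matrix inequality (LMI) built from data of a target system and of a nearby source system. The LMI is sufficient for quadratic stabilization of a set containing the target, and it is necessary when the two matrices defining that set have a positive definite linear combination and a Slater condition holds. We observe that the definiteness hypothesis makes one of the two constraints redundant. The Cauchy--Schwarz inequality and a plane rotation then finish the proof, and the Slater condition can be dropped. Noiseless and noisy source data are treated together. We also show that the two-constraint matrix S-lemma used in the original proof of necessity is false as stated, so the new argument repairs that proof as well.
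\end{abstract}

\begin{IEEEkeywords}
Data-driven control, linear matrix inequalities, S-lemma, transfer stabilization
\end{IEEEkeywords}

\section{Introduction}

Noisy measurements determine a linear system only up to a set of models, and a controller computed from them has to work on the whole set. For disturbances of bounded energy, the set is described by one quadratic matrix inequality. Exact LMI conditions for its quadratic stabilization follow from the matrix S-lemma \cite{WCM22,WCET23} or from Petersen's lemma \cite{Petersen87,BDT22}. Variants for other noise models are developed in \cite{KS24,HCW26}.

If few samples of the \emph{target} system are available, this set may be too large to stabilize. Li, De Persis, Tesi and Monshizadeh \cite{LDTM} intersect it with a ball obtained from a similar \emph{source} system. Their main result is an LMI for stabilizing the intersection. It is sufficient for both noiseless and noisy source data \cite[Theorems 1 and 2]{LDTM}. It is also necessary under a definiteness hypothesis and a Slater condition \cite[Proposition 1 and Remark 3]{LDTM}.

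The difficulty lies in necessity, because there are now two constraints. The only earlier argument that we know is the one in \cite{LDTM}. It starts from Polyak's convexity theorem for three quadratic forms and his S-lemma with two constraints \cite[Theorems 2.1 and 4.1]{Polyak98}. It then passes through a strict version, a homogeneous matrix version and an inhomogeneous matrix version of that lemma. The last two are obtained by analogy with proofs in \cite{WCM22}.

\medskip
\subsubsection*{Contribution}
We prove sufficiency and necessity, for both kinds of source data, without invoking any of the results above. The new ingredient is a sign check: the coefficients in the definiteness hypothesis must have opposite signs, so one constraint implies the other. This removes the need for Polyak's theorems and for the chain of lemmas built on them. The remaining constraint is handled by two short classical arguments, which we write out in full and credit in Remark~\ref{rem:credit}. Sufficiency already has a short proof in \cite{LDTM}, by a Schur complement and the lossy S-procedure of \cite{BDT21}. Here those two steps become one substitution in an identity.

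The proof shows that, under the definiteness hypothesis, one multiplier suffices and the Slater condition is unnecessary. It also avoids an error. The auxiliary matrix S-lemma \cite[Lemma 1]{LDTM} is false in its stated generality, as a $2\times2$ example shows. We prove it for convex constraints, the only case that the stabilization problem requires.

\medskip
\subsubsection*{Outline}
Section~\ref{sec:setup} recalls the setting of \cite{LDTM}. Section~\ref{sec:main} contains the theorems and their complete proofs. Section~\ref{sec:cases} gives examples, on which the proofs do not depend, and Section~\ref{sec:conclusion} concludes.

\section{Problem setup}\label{sec:setup}

\subsection{Notation and preliminaries}

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|x|_P^2:=x^\top Px$ for $P\succeq0$. To a \emph{matrix quadratic} function of $Z\in\R^{p\times q}$,
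\[
f_i(Z)=Z^\top\bA_iZ+Z^\top\bB_i+\bB_i^\top Z+\bC_i ,
\]
with $\bA_i$ and $\bC_i$ symmetric, we attach the matrix and quadratic form
\[
M_i:=\begin{bmatrix}\bC_i&\bB_i^\top\\ \bB_i&\bA_i\end{bmatrix},
\qquad g_i(v):=v^\top M_iv ,
\]
where $v=(x,y)\in\R^q\times\R^p$. Thus
\begin{equation}\label{eq:graph}
g_i(x,Zx)=x^\top f_i(Z)x .
\end{equation}
If $\bA_i\succ0$, put $\hat Z_i:=-\bA_i^{-1}\bB_i$ and $\bQ_i:=-f_i(\hat Z_i)$. Completing the square gives
\begin{subequations}\label{eq:square}
\begin{align}
f_i(Z)&=(Z-\hat Z_i)^\top\bA_i(Z-\hat Z_i)-\bQ_i,\label{eq:square-f}\\
g_i(x,\hat Z_ix+w)&=w^\top\bA_iw-x^\top\bQ_ix.\label{eq:square-g}
\end{align}
\end{subequations}
In particular, $\bQ_i\succeq0$ as soon as $f_i(Z)\preceq0$ for some $Z$.

\subsection{Transfer stabilization problem}

The source ($\ell=S$) and the target ($\ell=T$) evolve as
\[
x_\ell(t+1)=A_{\ell\star}x_\ell(t)+B_{\ell\star}u_\ell(t)+d_\ell(t),
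\]
with $x_\ell,d_\ell\in\R^n$ and $u_\ell\in\R^m$. We identify a pair $(A,B)$ with $Z=[A\ B]^\top$, and denote the unknown true pairs by $Z_{S\star}$ and $Z_{T\star}$. Let the columns of $W_{\ell0}$, $X_{\ell1}$ and $D_{\ell0}$ be $(x_\ell(t),u_\ell(t))$, $x_\ell(t+1)$ and $d_\ell(t)$, respectively, for $t=0,\dots,N_\ell-1$. The first two matrices are measured. The following standing hypotheses of \cite{LDTM} are in force throughout.

\begin{assumption}\label{as:standing}
The matrix $W_{S0}$ has full row rank. For known $\epsilon>0$, $\Delta_S$ and $\Delta_T$, we have $\|Z_{T\star}-Z_{S\star}\|\le\epsilon$ and $D_{\ell0}D_{\ell0}^\top\preceq\Delta_\ell\Delta_\ell^\top$, $\ell=S,T$.
\end{assumption}

The systems consistent with experiment $\ell$, among them $Z_{\ell\star}$, are the solutions of $f_\ell(Z)\preceq0$, where
\[
f_\ell(Z):=(X_{\ell1}-Z^\top W_{\ell0})(X_{\ell1}-Z^\top W_{\ell0})^\top-\Delta_\ell\Delta_\ell^\top .
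\]
Here $\bA_\ell=W_{\ell0}W_{\ell0}^\top$, so $\bA_S\succ0$ and $\bA_T\succeq0$. By \eqref{eq:square-f}, $\|\bA_S^{1/2}(Z_{S\star}-\hat Z_S)\|\le\|\bQ_S^{1/2}\|$. The triangle inequality now yields the bound of \cite[Lemma 2]{LDTM},
\[
\|Z_{T\star}-\hat Z_S\|\le r:=\epsilon+\|\bA_S^{-1/2}\|\,\|\bQ_S^{1/2}\| .
\]
With $f_r(Z):=(Z-\hat Z_S)^\top(Z-\hat Z_S)-r^2I$, we therefore have
\begin{equation}\label{eq:I}
Z_{T\star}\in\cI:=\{Z: f_T(Z)\preceq0,\ f_r(Z)\preceq0\}.
\end{equation}
A disturbance-free source is the case $\Delta_S=0$. Then $\hat Z_S=Z_{S\star}$, $\bQ_S=0$ and $r=\epsilon$. Hence $f_r$ covers both of the functions called $f_\epsilon$ and $f_\Upsilon$ in \cite{LDTM}.

\begin{problem}\label{pb}
Find $P\succ0$, $\beta>0$ and $K\in\R^{m\times n}$ such that, for all $Z=[A\ B]^\top\in\cI$,
\[
f_c(Z):=(A+BK)P(A+BK)^\top-P+\beta I\preceq0 .
\]
\end{problem}

The function $f_c$ is matrix quadratic, with $\bA_c=[I\ K^\top]^\top P\,[I\ K^\top]$, $\bB_c=0$ and $\bC_c=\beta I-P$.

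\section{Main results}\label{sec:main}

The LMI of \cite{LDTM} asks for $P\succ0$, $Y\in\R^{m\times n}$, $\beta>0$ and $\tau_T,\tau_r\ge0$ such that
\begin{multline}\label{eq:LMI}
L:=\begin{bmatrix}
P-\beta I&0&0&0\\
0&-P&-Y^\top&0\\
0&-Y&0&Y\\
0&0&Y^\top&P
\end{bmatrix}\\
+\begin{bmatrix}\tau_TM_T+\tau_rM_r&0\\0&0_{n\times n}\end{bmatrix}\succeq0 .
\end{multline}
Write $Y=KP$. For $v=(x,y_1,y_2)\in\R^n\times\R^n\times\R^m$ and $z\in\R^n$, the quadratic form of the first matrix at $(v,z)$ is
\[
x^\top(P-\beta I)x-|y_1+K^\top y_2|_P^2+|z+K^\top y_2|_P^2 .
\]
The first two terms add up to $-g_c(v)$, so
\begin{multline}\label{eq:identity}
\begin{bmatrix}v\\z\end{bmatrix}^{\top}L\begin{bmatrix}v\\z\end{bmatrix}
=\tau_Tg_T(v)+\tau_rg_r(v)-g_c(v)\\
+|z+K^\top y_2|_P^2 .
\end{multline}
This identity is all that we use about $L$.

\subsection{Stabilizing controller}

The first statement comprises \cite[Theorems 1 and 2]{LDTM}.

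\begin{theorem}\label{thm:suff}
If \eqref{eq:LMI} holds, then $P$, $\beta$ and $K=YP^{-1}$ solve Problem~\ref{pb}, and $A_{T\star}+B_{T\star}K$ is Schur stable.
\end{theorem}

\begin{pfof}{Theorem \ref{thm:suff}}
Take $v=(x,Zx)$ and $z=-K^\top y_2$ in \eqref{eq:identity}. By \eqref{eq:graph},
\begin{equation}\label{eq:dominate}
f_c(Z)\preceq\tau_Tf_T(Z)+\tau_rf_r(Z)\quad\text{for all }Z.
\end{equation}
Hence $f_c\preceq0$ on $\cI$. At $Z_{T\star}\in\cI$, this is a strict Lyapunov inequality for $A_{T\star}+B_{T\star}K$.
\end{pfof}

\subsection{Feasibility of the LMI}

The converse below contains \cite[Proposition 1 and Remark 3]{LDTM}. Those statements assume in addition the Slater condition
\begin{equation}\label{eq:slater}
f_T(\bar Z)\text{ and }f_r(\bar Z)\text{ are nonsingular for some }\bar Z\in\cI .
\end{equation}

\begin{theorem}\label{thm:nec}
Suppose that
\begin{equation}\label{eq:definite}
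\mu_TM_T+\mu_rM_r\succ0\quad\text{for some }\mu_T,\mu_r\in\R .
\end{equation}
Then \eqref{eq:LMI} is feasible if and only if Problem~\ref{pb} is solvable. More precisely, each solution $(P,\beta,K)$ of Problem~\ref{pb} gives a solution of \eqref{eq:LMI} with $Y=KP$ and $\tau_T\tau_r=0$, possibly after halving $\beta$. Under \eqref{eq:slater}, no halving is needed.
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem:main}
Let $f_0,f_1,f_2$ be matrix quadratic functions on $\R^{p\times q}$ with $\bA_1,\bA_2\succeq0$ and $\mu_1M_1+\mu_2M_2\succ0$ for some $\mu_1,\mu_2\in\R$. Suppose that $\cJ:=\{Z:f_1(Z)\preceq0,\ f_2(Z)\preceq0\}$ is nonempty and that $f_0\preceq0$ on $\cJ$. Then there is $j\in\{1,2\}$ such that:
\begin{itemize}
\item[(i)] $\bA_j\succ0$ and $\cJ=\{Z:f_j(Z)\preceq0\}$;
\item[(ii)] if $f_j$ is not identically zero on $\cJ$, then $g_0\le\tau g_j$ on $\R^{q+p}$ for some $\tau\ge0$.
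\end{itemize}
\end{lemma}

\begin{pfof}{Lemma \ref{lem:main}}
\emph{Step 1: one constraint is redundant.} Since $\mu_1\bA_1+\mu_2\bA_2\succ0$, some coefficient $\mu_j$ is positive. By \eqref{eq:graph}, $\mu_1f_1(Z)+\mu_2f_2(Z)\succ0$ for all $Z$. Taking $Z\in\cJ$ shows that the other coefficient $\mu_k$ is negative. Thus
\[
\mu_j\bA_j\succ|\mu_k|\bA_k\succeq0,\qquad |\mu_k|f_k(Z)\prec\mu_jf_j(Z)
\]
for all $Z$, which proves (i).

\emph{Step 2: $g_j(v)\le0$ implies $g_0(v)\le0$.} Write $Q:=\bQ_j\succeq0$ and $v=(x,\hat Z_jx+w)$. By \eqref{eq:square-g}, $g_j(v)\le0$ means $w^\top\bA_jw\le x^\top Qx$. If $x^\top Qx=0$, then $w=0$, and we put $Z:=\hat Z_j\in\cJ$. Otherwise put
\[
Z:=\hat Z_j+\frac{w\,x^\top Q}{x^\top Qx}.
\]
Again $Z\in\cJ$, because \eqref{eq:square-f} and Cauchy--Schwarz give
\[
\xi^\top f_j(Z)\xi\le\frac{(x^\top Q\xi)^2}{x^\top Qx}-\xi^\top Q\xi\le0
\quad\text{for all }\xi\in\R^q .
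\]
In both cases $v=(x,Zx)$, so $g_0(v)=x^\top f_0(Z)x\le0$.

\emph{Step 3: the multiplier.} Under the hypothesis of (ii), $g_j$ takes a negative value, by \eqref{eq:graph}. By Step 2,
\[
\tau:=\inf\{-g_0(u):g_j(u)=-1\}\in[0,\infty).
\]
By homogeneity, it suffices to check $g_0(v)\le\tau g_j(v)$ when $g_j(v)$ is $-1$, $0$ or $1$. The first case holds by the choice of $\tau$, and the second by Step 2. So let $g_j(v)=1$, take any $u$ with $g_j(u)=-1$, and set
\[
a:=u\cos\theta+v\sin\theta,\qquad b:=v\cos\theta-u\sin\theta .
\]
Every quadratic form $g$ satisfies $g(a)+g(b)=g(u)+g(v)$. As $\theta$ runs from $0$ to $\pi/2$, $g_j(a)$ passes from $-1$ to $1$. Choose $\theta$ with $g_j(a)=0$. Then $g_j(b)=0$ too, and Step 2 gives
\[
g_0(u)+g_0(v)=g_0(a)+g_0(b)\le0 .
\]
Thus $g_0(v)\le-g_0(u)$ for every such $u$, that is, $g_0(v)\le\tau$.
\end{pfof}

\begin{pfof}{Theorem \ref{thm:nec}}
One direction is Theorem~\ref{thm:suff}. For the other, let $(P,\beta,K)$ solve Problem~\ref{pb}. We have $\bA_T\succeq0$ and $\bA_r=I$, and $\cI\neq\emptyset$ by \eqref{eq:I}. So Lemma~\ref{lem:main} applies to $(f_c,f_T,f_r)$ and provides $j\in\{T,r\}$. If $f_j$ is not identically zero on $\cI$, as is the case under \eqref{eq:slater}, then $g_c\le\tau g_j$. Take $\tau_j=\tau$ and let the other multiplier be zero. Then $L\succeq0$ by \eqref{eq:identity}. This already proves the converse stated in \cite{LDTM}.

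In the remaining case $\bQ_j=-f_j(\hat Z_j)=0$, since $\hat Z_j\in\cI$. For $v=(x,\hat Z_jx+w)$ we then have $g_j(v)=w^\top\bA_jw$ and
\begin{align*}
g_c(v)&=x^\top f_c(\hat Z_j)x+2x^\top\hat Z_j^\top\bA_cw+w^\top\bA_cw\\
&\le\tfrac{\beta}{2}|x|^2+\tfrac{2}{\beta}|\hat Z_j^\top\bA_cw|^2+w^\top\bA_cw .
\end{align*}
As $\bA_j\succ0$, there is $\tau\ge0$ with $g_c(v)-\frac\beta2|x|^2\le\tau g_j(v)$ for all $v$. The left side is $g_c(v)$ with $\beta$ halved, so \eqref{eq:identity} applies as before.
\end{pfof}

\begin{remark}\label{rem:credit}
Steps 2 and 3 reprove a known fact, the matrix S-lemma for a single ellipsoid; see \cite[Theorem 3.3]{LSZ04}, \cite[Theorem 9]{WCM22} and \cite{WCET23}. The rank-one choice in Step 2 is the usual device behind Petersen's lemma \cite{Petersen87}, and a more general interpolation result is \cite[Theorem 3.4]{WCET23}. Step 3 is the homogeneous form of Yakubovich's S-lemma, surveyed in \cite{PT07}. Taking the multiplier to be an extremal ratio goes back to Krein and \v{S}mul'jan \cite{KS69} (see also \cite{GMM25}), and the rotation is familiar from the rank-one decomposition of Sturm and Zhang \cite{SZ03}. For stabilization with one constraint, the Slater condition was removed in \cite{BDT22,WCET23}. What we add is Step 1, which makes these one-constraint arguments sufficient.
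\end{remark}

\begin{remark}\label{rem:scarce}
Suppose that $W_{T0}$ lacks full row rank, as it does whenever $N_T<n+m$. Then $\bA_T$ is singular, so under \eqref{eq:definite} Lemma~\ref{lem:main}(i) forces $j=r$, and $\cI$ is the whole ball. For scarce target data, the converse therefore applies only when those data exclude no system of the ball. Theorem~\ref{thm:suff} has no such restriction.
\end{remark}

\section{Case studies}\label{sec:cases}

\subsection{First order systems}

Let $n=m=1$, write $Z=(a,b)$, and let the source be disturbance-free. We first show that \eqref{eq:definite} does not imply \eqref{eq:slater}, so that Theorem~\ref{thm:nec} covers more cases than the converse in \cite{LDTM}. Take $Z_{S\star}=Z_{T\star}=0$, $\epsilon=1$, $W_{T0}=I_2$, $X_{T1}=0$ and $\Delta_T=0$. Then $M_T=\diag(0,1,1)$ and $M_r=\diag(-1,1,1)$, so $2M_T-M_r=I$. However, $\cI=\{0\}$ and $f_T(0)=0$.

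In contrast, \eqref{eq:definite} cannot be dropped, even under \eqref{eq:slater}. Take $Z_{S\star}=(1,0)$, $Z_{T\star}=0$, $\epsilon=\Delta_T=\frac32$, and the single sample $x_T(0)=1$, $u_T(0)=0$, $x_T(1)=-1$. Then
\[
f_T=(a+1)^2-\tfrac94,\qquad f_r=(a-1)^2+b^2-\tfrac94 ,
\]
and both are negative at $Z=0$. On $\cI$ we have $|a|\le\frac12$, so $(P,\beta,K)=(1,\frac34,0)$ solves Problem~\ref{pb}. If \eqref{eq:LMI} had any solution, adding \eqref{eq:dominate} at $Z=(1,0)$ and $Z=(-1,0)$ would give $2\beta\le-\frac12(\tau_T+\tau_r)$, which is impossible.

\subsection{Comparison with the original lemma}

The result \cite[Lemma 1]{LDTM} assumes $p>1$, $\mu_1M_1+\mu_2M_2\succ0$, and $f_1(\bar Z),f_2(\bar Z)\prec0$ for some $\bar Z$. It places no sign condition on $\bA_1$ and $\bA_2$, and asserts the equivalence of:
\begin{itemize}
\item[(I)] $f_0\preceq0$ wherever $f_1\preceq0$ and $f_2\preceq0$;
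\item[(II)] $f_0\preceq0$ wherever $f_1\prec0$ and $f_2\prec0$;
\item[(III)] $M_0\preceq\tau_1M_1+\tau_2M_2$ for some $\tau_1,\tau_2\ge0$.
\end{itemize}

If $\bA_1,\bA_2\succeq0$, this is correct, even for $p=1$. Lemma~\ref{lem:main} gives (I)$\Rightarrow$(III), and \eqref{eq:graph} gives (III)$\Rightarrow$(II). For (II)$\Rightarrow$(I), note that each $Z\in\cJ$ is a limit of the points $(1-t)Z+t\bar Z$, $0<t\le1$, which satisfy both constraints strictly by convexity.

Without the sign condition, the assertion fails. Take $p=q=2$ and
\begin{align*}
f_0(Z)&=\diag(1,-1)-Z^\top Z,\\
f_1(Z)&=Z^\top Z-\diag(3,1),\\
f_2(Z)&=\diag(2,-9)-Z^\top Z .
\end{align*}
The hypotheses hold: $-3M_1-4M_2=\diag(1,39,1,1)\succ0$, and $\bar Z=\diag(\frac32,0)$ gives $f_1(\bar Z)=-\diag(\frac34,1)$ and $f_2(\bar Z)=-\diag(\frac14,9)$.

Let $Z$ satisfy both constraints, and let $s_{11},s_{12},s_{22}$ be the entries of $Z^\top Z$. Then $2\le s_{11}\le3$, $0\le s_{22}\le1$ and $s_{12}^2\le(3-s_{11})(1-s_{22})\le1$. Hence
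\[
-f_0(Z)=\begin{bmatrix}s_{11}-1&s_{12}\\ s_{12}&s_{22}+1\end{bmatrix}\succeq0,
\]
and (I) holds. But at $v=(2,1,0,0)$ we have
\[
g_0(v)=3,\qquad g_1(v)=-13,\qquad g_2(v)=-1,
\]
so (III) fails.

The example also locates the gap, which is the passage from matrices to vectors in the proof of \cite[Lemma 4]{LDTM}. With two constraints, a vector on which both forms are negative need not lie in a $q$-dimensional subspace on which both are negative definite. Our proof makes this passage, in Step 2, only after one constraint has been discarded.

\section{Conclusion}\label{sec:conclusion}

The stabilization results of \cite{LDTM} hold as stated and have an elementary proof. Sufficiency is a substitution in \eqref{eq:identity}. Necessity under \eqref{eq:definite} is a question about a single ellipsoid, and requires neither a Slater condition nor a convexity theorem for quadratic maps. The same reduction shows that \eqref{eq:definite} never holds when each constraint excludes a system that the other allows. The LMI can then be conservative, and an exact test for that case is a natural subject for further work.

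\begin{thebibliography}{99}

\bibitem{WCM22}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~162--175, 2022.

\bibitem{WCET23}
H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman, ``Quadratic matrix inequalities with applications to data-based control,'' \emph{SIAM J. Control Optim.}, vol.~61, pp.~2251--2281, 2023.

\bibitem{Petersen87}
I.~R. Petersen, ``A stabilization algorithm for a class of uncertain linear systems,'' \emph{Syst. Control Lett.}, vol.~8, pp.~351--357, 1987.

\bibitem{BDT22}
A.~Bisoffi, C.~De Persis, and P.~Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol.~145, art.~110537, 2022.

\bibitem{KS24}
T.~Kaminaga and H.~Sasahara, ``Data informativity for quadratic stabilization under data perturbation,'' arXiv:2410.05702, 2024.

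\bibitem{HCW26}
H.~Huang, M.~K. Camlibel, and H.~J. van Waarde, ``A new noise model for data-driven control: Generalized Frobenius norm bounds,'' arXiv:2606.28557, 2026.

\bibitem{LDTM}
L.~Li, C.~De Persis, P.~Tesi, and N.~Monshizadeh, ``Data-based transfer stabilization in linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~1866--1873, 2024. Statements and numbering refer to the preprint arXiv:2211.05536.

\bibitem{Polyak98}
B.~T. Polyak, ``Convexity of quadratic transformations and its use in control and optimization,'' \emph{J. Optim. Theory Appl.}, vol.~99, pp.~553--583, 1998.

\bibitem{BDT21}
A.~Bisoffi, C.~De Persis, and P.~Tesi, ``Trade-offs in learning controllers from noisy data,'' \emph{Syst. Control Lett.}, vol.~154, art.~104985, 2021.

\bibitem{LSZ04}
Z.-Q. Luo, J.~F. Sturm, and S.~Zhang, ``Multivariate nonnegative quadratic mappings,'' \emph{SIAM J. Optim.}, vol.~14, pp.~1140--1162, 2004.

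\bibitem{PT07}
I.~P\'olik and T.~Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Rev.}, vol.~49, pp.~371--418, 2007.

\bibitem{KS69}
M.~G. Krein and Ju.~L. \v{S}mul'jan, ``Plus-operators in a space with indefinite metric,'' in \emph{Twelve Papers on Functional Analysis and Geometry}, Amer. Math. Soc. Transl., ser.~2, vol.~85, 1969.

\bibitem{GMM25}
S.~Gonzalez Zerbo, A.~Maestripieri, and F.~Mart\'inez Per\'ia, ``Krein-\v{S}mul'jan theorem revisited,'' arXiv:2507.17525, 2025.

\bibitem{SZ03}
J.~F. Sturm and S.~Zhang, ``On cones of nonnegative quadratic functions,'' \emph{Math. Oper. Res.}, vol.~28, pp.~246--267, 2003.

\end{thebibliography}

\end{document}
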